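\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref,cite}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Mnat}{M$^\natural$}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Maximum Stable Matching with Substitutable Preferences and Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When preferences contain ties, stable matchings differ in size and a largest one is hard to find. Csáji, Király and Yokoi extended the approximation ratio $1.5$ from stable marriage to agents who rank single contracts by an interval order and are constrained by a matroid. We study agents with preferences over \emph{sets} of contracts. We assume that choices are substitutable and size-monotone, and that indifference affects which contracts are chosen but not how many. A solution is stable if no single contract blocks it.

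We give a $1.5$-approximation algorithm under one further condition: if a side of the market has ties, then the acceptable sets of the \emph{other} side form a matroid. This covers valuated matroids and reserve systems with coarse priorities. Without the condition the best ratio is $2$, already for gross substitutes. Both ratios equal the integrality gap of one linear program, and both are optimal, unconditionally in the oracle model and assuming $\mathrm{P}\neq\mathrm{NP}$ for explicit instances.

A third threshold appears in many-to-one markets without parallel contracts. If doctors have ties and hospitals do not, then breaking all ties by a single lottery achieves the ratio $\ee/(\ee-1)$ in expectation, which is optimal in the oracle model. If hospitals have ties as well, we obtain $1.84$.
\end{abstract}

\section{Introduction}

The theory of stable matching began with agents who rank individual partners \cite{GS62}. Many of its applications need more: a school that reserves seats for a group of students, or a firm that hires a team, values each applicant according to who else has applied. The standard assumptions on such preferences are substitutability and size-monotonicity \cite{KC82,Alkan02,Fleiner03,HM05}. In the absence of ties, they guarantee that deferred acceptance finds a stable matching and that all stable matchings are equally large.

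Ties destroy the second guarantee. Finding a largest stable matching is then NP-hard even in the marriage model \cite{IMMM99}, where it can be approximated within $1.5$ \cite{McDermid09,Paluch14,Kiraly13}. Csáji, Király and Yokoi \cite{CKY} carried this ratio over to matroid kernels with interval orders, and suggested that interval orders may be the natural limit of nontrivial approximation. Their agents, however, still rank contracts one by one, and their proof pairs up single elements of two bases by means of an exchange theorem.

This paper treats substitutable, size-monotone preferences over sets. It turns out that the ranking of single contracts plays no role in the ratio $1.5$. The matroid does play a role, and it is needed on the side of the market \emph{opposite} to the ties. Where it is missing, the best ratio rises to $2$. In many-to-one markets without parallel contracts and with ties only among the doctors' preferences, it rises to $\ee/(\ee-1)\approx1.582$. All three ratios come with matching lower bounds, and the upper bounds below $2$ rest on one counting inequality for choice functions.

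\subsection{Basic definitions}\label{sec:def}

\subsubsection*{Choice functions.}
A \emph{choice function} on a finite set $E$ maps each $A\subseteq E$ to a set $C(A)\subseteq A$. We write $R(A)=A\setminus C(A)$ for the rejected elements. The function is \emph{substitutable} if $A\subseteq B$ implies $R(A)\subseteq R(B)$, and \emph{size-monotone} if $A\subseteq B$ implies $|C(A)|\le|C(B)|$. We call it \emph{regular} if it has both properties. A regular function is \emph{consistent}: if $C(B)\subseteq A\subseteq B$, then $C(A)=C(B)$. Indeed, substitutability gives $C(A)\supseteq C(B)$, and size-monotonicity gives equality.

Two regular functions $C_1,C_2$ on $E$ always have a \emph{stable pair}, that is, sets $B_1,B_2$ with
\[
B_1\cup B_2=E\qquad\text{and}\qquad B_1\cap B_2=C_1(B_1)=C_2(B_2).
\]
Deferred acceptance finds one with $O(|E|)$ evaluations \cite{Fleiner03}. It starts from $B_1=E$ and alternately sets $B_2=E\setminus R_1(B_1)$ and $B_1=E\setminus R_2(B_2)$. The set $B_1$ can only shrink, and the process stops when it does not.

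\subsubsection*{Preferences with ties.}
An agent who is indifferent between a contract she holds and a new one has no reason to switch. We therefore describe indifference by letting the choice depend on which contracts are held. Let $S$ be the finite set of contracts. Each $e\in S$ has an \emph{incumbent} copy $e^+$ and a \emph{challenger} copy $e^-$. For $P\subseteq S$, the sets of corresponding copies are $P^+$ and $P^-$. Put $S^\pm=S^+\cup S^-$, and let $\pi$ map each copy to its original. For $B\subseteq S^\pm$, put $B_+=\{e:e^+\in B\}$ and $B_-=\{e:e^-\in B\}$.

A \emph{preference} on $S$ is a regular choice function $C$ on $S^\pm$ with two properties.
\begin{itemize}
\item[(P1)] If $e^+\in A$, then $e^-\notin C(A)$.
\item[(P2)] The number $|C(A)|$ depends only on $\pi(A)$. We denote it by $\rho(\pi(A))$.
\end{itemize}
A set $X\subseteq S$ is \emph{acceptable} if $C(X^+)=X^+$. Given an acceptable set $X$, a contract $e\notin X$ is \emph{wanted} if $e^-\in C(X^++e^-)$. By consistency and size-monotonicity, $\rho(P)$ is the largest size of an acceptable subset of $P$.

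A preference is \emph{matroidal} if its acceptable sets are the independent sets of a matroid. It is \emph{strict} if $\pi(C(A))$ depends only on $\pi(A)$; otherwise we say that it has ties. Strict preferences are the same thing as regular choice functions on $S$: apply the function to $\pi(A)$, and take the incumbent copy of each chosen contract whenever it is offered.

An instance consists of two preferences $C_1,C_2$ on $S$, called the \emph{sides}. A side may comprise many agents with disjoint sets of contracts, since all the above properties are preserved by direct sums. A set $X$ is \emph{stable} if it is acceptable to both sides and no contract outside $X$ is wanted by both. We write $\opt$ for the largest size of a stable set. Algorithms access $C_1$ and $C_2$ through oracles. A \emph{$c$-approximation algorithm} always returns a stable set, whose expected size is at least $\opt/c$.

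\subsubsection*{Models covered by the definition.}

\begin{example}[Interval orders on a matroid]\label{ex:interval}
Take a matroid on $S$ and an interval $[l_e,r_e]$ for each contract, with $e\succ f$ if $l_e>r_f$. Make $e^+$ and $e^-$ parallel, and give them the values $r_e$ and $l_e$. Let $C$ choose greedily by decreasing value, with incumbents first among equal values. This preference is matroidal. A contract $e$ is wanted exactly if it is not spanned by $\{f\in X:e\not\succ f\}$. Hence, for two such sides, the stable sets are the matroid kernels of \cite{CKY}. Weak orders are the case $l_e=r_e$.
\end{example}

\begin{example}[Gross substitutes]\label{ex:gs}
Let $u:2^S\to\mathbb{R}\cup\{-\infty\}$ be an \Mnat-concave, or gross substitutes, utility function with $u(\emptyset)$ finite \cite{Murota03}. Among the sets $Z\subseteq A$ with at most one copy of each contract, let $C(A)$ lexicographically maximize $u(\pi(Z))$, then $|Z|$, then $|Z_+|$, and finally a fixed generic linear function. Splitting elements into parallel copies and adding linear functions preserve \Mnat-concavity \cite{Murota03}, and an \Mnat-concave function with unique maximizers induces a regular choice function \cite{FT06,MY15}. So $C$ is a preference. A contract $e$ is wanted if some subset of $X+e$ has higher utility than $X$, or equal utility and larger size.

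Suppose that the domain of $u$ is the family of independent sets of a matroid and that $u$ is increasing on it. Then $C$ chooses a best base of the offered set, as an agent with a valuated matroid does, and it is matroidal. An example is a school with $q$ seats, coarse priority scores, and reserves $q_t$ for disjoint types $T_t$ \cite{HYY13}. For $|X|\le q$ and a large $\lambda$, its utility is
\[
u(X)=\lambda^2|X|+\lambda\sum\nolimits_t\min\{|X\cap T_t|,q_t\}+\mathrm{score}(X).
\]
\end{example}

\begin{example}[Choice correspondences]
Let $\mathcal C$ assign to each $P\subseteq S$ a nonempty family of equally good subsets, each of size $\min\{q,|P|\}$. Assume that $\mathcal C$ is path-independent in the sense of Bando, Imamura and Kawase \cite{BIK25}: selecting the heaviest member under any generic weights gives a substitutable and consistent choice function. Then each $\mathcal C(P)$ is the base family of a matroid \cite[Theorem~3]{BIK25}.

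Weigh the copies by distinct powers of two, with every incumbent heavier than every challenger. Represent each $e\in\pi(A)$ by its heaviest copy in $A$, and let $C(A)$ be the heaviest member of $\mathcal C(\pi(A))$. Adding a copy of a new contract keeps rejected copies rejected, by path-independence. Adding a second copy of $e$ can only raise the weight of $e$, which changes the optimal base at most by swapping $e$ in. Thus $C$ is a matroidal preference, and $e$ is wanted exactly if $X\notin\mathcal C(X+e)$.
\end{example}

\subsection{Our contribution}

Our first result extends the ratio $1.5$ to preferences over sets.

\begin{theorem}\label{thm:alg}
Suppose that, for each $i\in\{1,2\}$, side $i$ is strict or side $3-i$ is matroidal. Then a stable set of size at least $\frac23\opt$ can be found deterministically with $O(|S|^2)$ oracle calls.
\end{theorem}

By Example~\ref{ex:interval}, this contains the approximation guarantee of \cite{CKY}, and the proof uses no exchange theorem. The hypothesis also holds whenever all agents fill their quotas. It holds in every many-to-one market whose doctors have strict lists, with no matroid condition on the hospitals.

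The second result shows that neither the ratio nor the matroid condition can be improved within the four classes defined by the words ``strict'' and ``matroidal''.

\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
 & strict matroidal & strict & matroidal & arbitrary\\\hline
strict matroidal & $1$ & $1$ & $1.5$ & $1.5$\\
strict & $1$ & $1$ & $2$ & $2$\\
matroidal & $1.5$ & $2$ & $1.5$ & $2$\\
arbitrary & $1.5$ & $2$ & $2$ & $2$
\end{tabular}
\caption{The best approximation ratio for each pair of preference classes.}\label{tab}
\end{table}

\begin{theorem}\label{thm:table}
Restrict the two sides to a row class and a column class of Table~\ref{tab}, and let $\tau$ be the corresponding entry.
\begin{enumerate}
\item[(a)] There is a deterministic $\tau$-approximation algorithm that makes $O(|S|^2)$ oracle calls.
\item[(b)] The linear program of Section~\ref{sec:ineq} has integrality gap $\tau$ on these instances.
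\item[(c)] Let $1\le c<\tau$. Every $c$-approximation algorithm, even a randomized one, needs $2^{\Omega(|S|)}$ oracle calls. If the preferences are given by Boolean circuits, $c$-approximation is NP-hard.
\end{enumerate}
\end{theorem}

The instances behind (c) are simple. For $\tau=1.5$ they are matroid kernel instances in which one matroid is totally ordered and the other is a weakly ordered partition matroid. So the ratio $1+1/\ee$ of Lam and Plaxton \cite{LP19} for marriage with one-sided ties is lost once the strict side may be an arbitrary matroid. For $\tau=2$ they have one hospital with a strict gross substitutes preference, and doctors who are indifferent among several contracts with it. Part (b) extends the bound on the integrality gap in \cite{CKY}, proved there for bipartite matchings, to matroid kernels and beyond.

Parallel contracts cannot be removed from the instances for $\tau=2$. In a \emph{simple market}, each contract joins a doctor to a hospital, and no two contracts join the same pair. Each doctor signs at most one contract, ranks his contracts by a weak order, and prefers each of them to being unmatched. Each hospital has a preference on its own contracts.

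\begin{theorem}\label{thm:simple}
The following hold for simple markets.
\begin{enumerate}
\item[(a)] Suppose that the hospitals are strict. Break the ties of all doctors by one uniformly random order of the hospitals, and run deferred acceptance. The output is stable and has expected size at least $(1-1/\ee)\opt$.
\item[(b)] For $c<\ee/(\ee-1)$, every $c$-approximation algorithm needs $2^{\Omega(|S|)}$ oracle calls, even if the hospitals are strict.
\item[(c)] For arbitrary hospital preferences, there is a randomized polynomial-time algorithm with ratio $3\ee/(2\ee-1)<1.84$.
\end{enumerate}
\end{theorem}

We do not determine the best ratio in case (c); it lies between $\ee/(\ee-1)$ and $3\ee/(2\ee-1)$. The lower bound (b) is proved only in the oracle model.

\subsection{Related work}

The closest earlier work is \cite{CKY}, together with Yokoi's algorithm for laminar constraints \cite{Yokoi21} and Csáji's extension to blocking thresholds and critical agents \cite{Csaji23}. From these papers we take the idea of running deferred acceptance on three copies of each contract, which goes back to the proposal rules of Z.~Király \cite{Kiraly13}. Our incumbents and challengers abstract two of their three copies. In all these works, preferences are given on single contracts.

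Substitutable preferences with ties have been studied with regard to existence and efficiency \cite{EFT03,EK19,BIK25}, and Eden, Viswanathan and Zick \cite{EVZ25} consider hospitals whose utilities are matroid rank functions. We know of no earlier approximation ratio below $2$ for the size of a stable matching under general gross substitutes or quota-filling substitutable preferences.

Hardness of beating $1.5$ in the marriage model was derived from the Unique Games Conjecture for interval orders \cite{AIKMP13,CKY}, and from stronger hypotheses for ties \cite{DMM21}. Our NP-hardness proofs use the extra freedom of matroids and need only Label Cover. Our oracle bounds hide a set of low rank in a uniform matroid, a device from submodular optimization \cite{GHIM09,SF11}. Our linear program is in the tradition of Rothblum's inequalities \cite{Rothblum92} and the comb inequalities of Baïou and Balinski \cite{BB00}; see \cite{Fleiner03,FZ20} for polyhedral results on strict choice functions.

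When doctors are completely indifferent and every hospital has one seat, the algorithm of Theorem~\ref{thm:simple}(a) is the Ranking algorithm of Karp, Vazirani and Vazirani \cite{KVV90}. The same ratio is known for random serial dictatorship in house allocation \cite{KMRZ19}. The recurrence that ends our analysis is the one of Birnbaum and Mathieu \cite{BM08}. The new step is to establish it when doctors can move to hospitals that they strictly prefer, and the acceptable sets do not form a matroid.

\section{A counting inequality for choice functions}\label{sec:ineq}

The next lemma takes the place of the exchange theorem of \cite{CKY}. It is a quantitative form of the counting used in proofs of the rural hospitals theorem \cite{Alkan02,Fleiner03}.

\begin{lemma}\label{lem:count}
For a regular choice function $C$ and any sets $A$ and $B$,
\[
|A\cap C(B)|+|C(A)\cap R(B)|\le\min\{|C(A)|,|C(B)|\}.
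\]
\end{lemma}
\begin{proof}
Let $t$ be the left-hand side. By substitutability, $C(A\cup B)$ avoids $R(A)\cup R(B)$, so it is contained in $(C(A)\setminus R(B))\cup(C(B)\setminus A)$. Hence $|C(A\cup B)|\le|C(A)|+|C(B)|-t$. By size-monotonicity, $|C(A\cup B)|\ge\max\{|C(A)|,|C(B)|\}$.
\end{proof}

\begin{lemma}\label{lem:valid}
Let $C$ be a preference, let $Y$ be acceptable, and let $D\subseteq S\setminus Y$ consist of contracts that are not wanted given $Y$. Then every $B\subseteq S^\pm$ satisfies
\[
|Y\cap B_+|+|(Y\cup D)\cap C(B)_-|\le\min\{|Y|,|C(B)|\}.
\]
\end{lemma}
\begin{proof}
Put $A=Y^+\cup Y^-\cup D^-$. The copies in $Y^-$ are rejected from $A$ by (P1), and those in $D^-$ by substitutability. By consistency, $C(A)=C(Y^+)=Y^+$. Apply Lemma~\ref{lem:count} and note that $|Y^+\cap C(B)|+|Y^+\cap R(B)|=|Y\cap B_+|$.
\end{proof}

This suggests the following linear program in the variables $x,a^1,a^2\in[0,1]^S$. As usual, $x(P)=\sum_{e\in P}x_e$.
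\begin{align}
\max\quad & x(S)\nonumber\\
\text{s.t.}\quad & a^1_e+a^2_e=1+x_e && e\in S,\label{lp1}\\
& x(B_+)+a^i(C_i(B)_-)\le\min\{x(S),|C_i(B)|\} && i\in\{1,2\},\ B\subseteq S^\pm.\label{lp2}
\end{align}
We use the program only in the analysis and never solve it. Taking $B=P^+$ in \eqref{lp2} gives
\begin{equation}\label{rank}
x(P)\le\rho_i(P)\qquad\text{for all }P\subseteq S.
\end{equation}

\begin{lemma}\label{lem:ip}
The vectors $x$ that occur in integral solutions of the program are exactly the incidence vectors of stable sets.
\end{lemma}
\begin{proof}
If $Y$ is stable, partition $S\setminus Y$ into sets $D_1,D_2$ such that side $i$ wants no contract of $D_i$. Let $x$ and $a^i$ be the incidence vectors of $Y$ and $Y\cup D_i$. Then \eqref{lp1} is clear, and \eqref{lp2} is Lemma~\ref{lem:valid}.

Conversely, take an integral solution and let $Y$ be the support of $x$. By \eqref{rank}, $Y$ is acceptable to both sides. If $e\notin Y$, then $a^i_e=1$ for some $i$. If side $i$ wanted $e$, then \eqref{lp2} for $B=Y^++e^-$ would give $|Y|+1\le|Y|$.
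\end{proof}

The last lemma of this section will certify that the outputs of our algorithms are stable.

\begin{lemma}\label{lem:unwanted}
Let $C$ be a preference and $B\subseteq S^\pm$. Then $\pi(C(B))$ is acceptable and has size $|C(B)|$. Moreover, if $X\supseteq\pi(C(B))$ is acceptable, then no contract of $B_-\setminus X$ is wanted given $X$.
\end{lemma}
\begin{proof}
By (P1), $\pi$ is injective on $C(B)$. By (P2) and consistency, $\rho(\pi(C(B)))=|C(C(B))|=|C(B)|$. This proves the first statement.

Let $e\in B_-\setminus X$. Then $e^-$ is rejected from $B$, and by consistency also from $C(B)+e^-$. So it is rejected from $A=X^+\cup C(B)\cup\{e^-\}$. All other challengers in $A$ are rejected by (P1). Thus $C(A)\subseteq X^+$, and consistency gives $C(X^++e^-)=C(A)\not\ni e^-$.
\end{proof}

\section{Approximation algorithm under the matroid condition}\label{sec:alg}

In this section we prove Theorem~\ref{thm:alg} and the upper bounds in Theorem~\ref{thm:table}. Until the last paragraph, we assume the hypothesis of Theorem~\ref{thm:alg}.

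\subsection{Description of the algorithm}

The algorithm works on a new ground set $S^*$. Every $e\in S$ has a copy $e_0$, and a further copy $e_i$ for each side $i$ that is not strict. We again write $\pi$ for the projection to $S$. Side $i$ regards $e_0$ as a challenger and $e_i$ as an incumbent, so for $A\subseteq S^*$ we put
\[
A^{(i)}=\{e^-:e_0\in A\}\cup\{e^+:e_i\in A\}.
\]
The copies $e_{3-i}$, if they exist, are the \emph{fillers} of side $i$. When side $i$ has fillers, it is matroidal by hypothesis, and we denote its matroid by $M_i$.

Fix a total order on $S$. The set $C_i^*(A)$ consists of the copies that correspond to $C_i(A^{(i)})$, together with each filler $e_{3-i}\in A$ such that $e$ is not spanned in $M_i$ by
\begin{equation}\label{span}
\pi(A^{(i)})\cup\{f: f_{3-i}\in A,\ f\text{ precedes }e\}.
\end{equation}
The algorithm computes a stable pair $(B_1,B_2)$ for $C_1^*$ and $C_2^*$, sets $X^*=B_1\cap B_2$, and returns $X=\pi(X^*)$. The stable pair exists by the following lemma.

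\begin{lemma}\label{lem:star}
The function $C_i^*$ is regular. For every $A\subseteq S^*$, the map $\pi$ is injective on $C_i^*(A)$, the image is acceptable to side $i$, and $|C_i^*(A)|=\rho_i(\pi(A))$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:unwanted} and (P2), $\pi$ maps $C_i(A^{(i)})$ bijectively onto a largest acceptable subset of $\pi(A^{(i)})$. If there are no fillers, this proves the second statement. Otherwise, that subset is a base of $\pi(A^{(i)})$ in $M_i$, and the chosen fillers extend it greedily to a base of $\pi(A)$, so the second statement holds again. It implies size-monotonicity. Substitutability holds because $C_i$ is substitutable and the set \eqref{span} grows with $A$.
\end{proof}

The rank function of $M_i$ is $\rho_i$, so one evaluation of $C_i^*$ takes $O(|S|)$ oracle calls. The algorithm therefore makes $O(|S|^2)$ calls in total.

\begin{lemma}\label{lem:stable}
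The output $X$ is stable.
\end{lemma}
\begin{proof}
Since $X^*=C_i^*(B_i)$, the set $X$ is acceptable to both sides by Lemma~\ref{lem:star}. Let $e\notin X$. The copy $e_0$ lies in $B_i$ for some $i$. Then $e^-\in B_i^{(i)}$ and $\pi(C_i(B_i^{(i)}))\subseteq X$, so side $i$ does not want $e$ by Lemma~\ref{lem:unwanted}.
\end{proof}

\subsection{Proof of the approximation ratio}

\begin{theorem}\label{thm:lp}
Every solution of the linear program satisfies $x(S)\le\frac32|X|$. If both sides are strict, it satisfies $x(S)\le|X|$.
\end{theorem}
\begin{proof}
The sets $X_j=\{e:e_j\in X^*\}$, $j\in\{0,1,2\}$, partition $X$. Here $X_i=\emptyset$ if side $i$ is strict. For $i\in\{1,2\}$, define
\[
P_i=\begin{cases}\{e:e_i\in B_i\}&\text{if side $i$ is not strict,}\\ \{e:e_0\in B_i\}\setminus X_0&\text{if side $i$ is strict.}\end{cases}
\]

We claim that $C_i(P_i^+\cup X_0^-)=X_i^+\cup X_0^-$. We know that $C_i(B_i^{(i)})=X_i^+\cup X_0^-$. If side $i$ is not strict, then $P_i^+\cup X_0^-$ lies between this set and $B_i^{(i)}$, and consistency applies. If side $i$ is strict, then $P_i^+\cup X_0^-$ has the same projection as $B_i^{(i)}$. So the same contracts $X_0$ are chosen from it, and they are offered only as challengers. This proves the claim.

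Inequality \eqref{lp2} for $B=P_i^+\cup X_0^-$ now gives $x(P_i)+a^i(X_0)\le|X_i|+|X_0|$. Adding these two inequalities and using \eqref{lp1}, we obtain
\begin{equation}\label{first}
x(P_1)+x(P_2)+x(X_0)\le|X|.
\end{equation}
If both sides are strict, then $P_1\cup P_2\cup X_0=S$, and we are done.

In general, each $e\notin P_i$ has a copy that lies outside $B_i$ or in $X^*$, and such a copy belongs to $B_{3-i}$. Hence $S\setminus P_i\subseteq\pi(B_{3-i})$. By \eqref{rank} and Lemma~\ref{lem:star},
\begin{equation}\label{second}
x(S\setminus P_i)\le\rho_{3-i}(\pi(B_{3-i}))=|C^*_{3-i}(B_{3-i})|=|X|\qquad(i=1,2).
\end{equation}
The sum of \eqref{first} and the two inequalities \eqref{second} gives $2x(S)\le3|X|$.
\end{proof}

Together with Lemmas~\ref{lem:ip} and~\ref{lem:stable}, this proves Theorem~\ref{thm:alg}. It also proves Theorem~\ref{thm:table}(a) and the upper bound in (b) for the entries $1$ and $1.5$, all of which satisfy the hypothesis of Theorem~\ref{thm:alg}.

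For the entries $2$, take arbitrary preferences and compute a stable pair $(B_1,B_2)$ for the regular functions $P\mapsto\pi(C_i(P^+))$ on $S$. Put $X=B_1\cap B_2$. By (P1) and consistency, $C_i(B_i^+\cup B_i^-)=X^+$, so $X$ is stable by Lemma~\ref{lem:unwanted}. By \eqref{rank}, every solution of the linear program has $x(S)\le\rho_1(B_1)+\rho_2(B_2)=2|X|$.

\section{Inapproximability}\label{sec:hard}

We now prove the lower bounds in Theorem~\ref{thm:table}. Up to exchanging the sides, every cell with entry $1.5$ contains all instances with a matroidal side and a strict matroidal side. Every cell with entry $2$ contains all instances with a matroidal side and a strict side. It suffices to treat these two cases.

\subsection{Structural observations}\label{sec:structure}

Let $N$ be a matroid with rank function $r$ and rank at most $n$, whose ground set $H$ is partitioned into nonempty groups $H_1,\dots,H_n$. A \emph{transversal} is a set with exactly one element from each group. Let $\mu(N)$ be the least rank of a transversal. Take three further disjoint sets $F,L,L'$ of size $n$, and put
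\[
\tilde r(Z)=\min\{n,\ r(Z\cap H)+|Z\cap L|\}.
\]
This is a matroid rank function. We build two instances from $N$.

\smallskip\noindent\emph{The instance $\mathcal A(N)$} has $S=H\cup F\cup L\cup L'$. Side 1 consists of the following agents, as in Example~\ref{ex:interval}:
\begin{itemize}
\item for each group $H_j$, an agent of capacity one who is indifferent among its elements;
\item for each element of $L$, an agent who has only this contract and accepts it;
\item one agent of capacity $n$ with a total order on $F\cup L'$, in which $F$ is above $L'$.
\end{itemize}
Side 2 is a totally ordered matroid $M$ in which $H$ is above $F$ and $F$ is above $L$. The elements of $L'$ are coloops, and a set $Z\subseteq H\cup F\cup L$ has rank $\min\{|Z|,n+\tilde r(Z)\}$. On these elements, $M$ is the union of the matroid of $\tilde r$ and the uniform matroid of rank $n$.

\smallskip\noindent\emph{The instance $\mathcal B(N)$} has $S=H\cup L$. Side 1 consists of the agents of the first two kinds. Side 2 maximizes
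\[
u(Z)=\tilde r(Z)+|Z\cap H|-\gamma(Z\cap L),
\]
where the costs $\gamma_\ell\in(0,1)$ are distinct. As the sum of a matroid rank function and a linear function, $u$ is \Mnat-concave. Its unique maximizer in a set $A$ consists of $A\cap H$ and the $n-r(A\cap H)$ cheapest elements of $A\cap L$, or all of them if there are fewer. Thus side 2 is strict.

\begin{lemma}\label{lem:opt}
We have $\opt(\mathcal A(N))=3n-\mu(N)$ and $\opt(\mathcal B(N))=2n-\mu(N)$.
\end{lemma}
\begin{proof}
In both instances, side 2 wants every further element of $H$ as long as it holds fewer than $n$ of them. Side 1 wants an element of $H$ exactly if it holds none from the same group. So every stable set $X$ meets $H$ in a transversal $T$, and no element of $H$ blocks a set that contains a transversal.

In $\mathcal B(N)$, acceptability gives $|X\cap L|\le n-r(T)$. Conversely, any transversal $T$ together with the $n-r(T)$ cheapest elements of $L$ is stable. This proves the second formula.

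In $\mathcal A(N)$, side 1 wants every $f\in F\setminus X$, because the agent of capacity $n$ has a vacancy or holds an element of $L'$. Hence side 2 does not want $f$, and $X\cap(T\cup F)$ is a base of $T\cup F$ in $M$. The rank of $T\cup F$ is $n+r(T)$, so $|X\cap F|=r(T)$ and $|X\cap L'|\le n-r(T)$. As $|X\setminus L'|\le2n$, we get $|X|\le3n-r(T)$.

Conversely, given a transversal $T$, take the greedy base of $T\cup F\cup L$ in $M$. It has $2n$ elements, among them all of $T$ and $r(T)$ elements of $F$. Add the best $n-r(T)$ elements of $L'$. Side 2 wants no further element of $F\cup L$, and side 1 wants no further element of $H\cup L'$. This gives a stable set of size $3n-r(T)$.
\end{proof}

The smallest of these instances already give the lower bounds in Theorem~\ref{thm:table}(b).

\begin{example}
Let $n=1$, and let $N$ be the uniform matroid of rank one on $K$ elements. Write $F=\{f\}$, $L=\{\ell\}$ and $L'=\{\ell'\}$. By Lemma~\ref{lem:opt}, the optima of $\mathcal A(N)$ and $\mathcal B(N)$ are $2$ and $1$. Put $x_e=1/K$ on $H+f$ and $x_e=1-1/K$ on $\{\ell,\ell'\}$. Put $(a^1_e,a^2_e)=(1,x_e)$ on $H+\ell'$ and $(a^1_e,a^2_e)=(x_e,1)$ on $\{f,\ell\}$. In $\mathcal B(N)$, ignore $f$ and $\ell'$. The objective values are $3-1/K$ and $2-1/K$, and \eqref{lp1} holds.

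It suffices to check \eqref{lp2} for each direct summand of a side, with $x(S)$ replaced by the total $x$-value of that summand. This is immediate for $\ell$ on side 1 and $\ell'$ on side 2. The other agents of side 1 have capacity one and total value $1$. If such an agent chooses a challenger from $H+\ell'$, then it is offered no incumbent and the left-hand side is $1$. Otherwise the left-hand side is at most its total value.

On side 2, the left-hand side is at most the $a^2$-value of the chosen contracts plus the $x$-value of the rejected ones. In $\mathcal A(N)$, the matroid on $H+f+\ell$ is uniform of rank $2$ and has total value $2$. If nothing is rejected, the bound is at most the number of chosen contracts. If two elements of $H$ are chosen, it is at most the total value. Otherwise, one element of $H$ and $f$ are chosen and $\ell$ is rejected, which gives exactly $2$. In $\mathcal B(N)$, an offer without elements of $H$ causes no rejection and has at most one contract. An offer with $j\ge1$ elements of $H$ gives at most $1+(j-1)/K\le\min\{j,2-1/K\}$.

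Thus both solutions are feasible, and the gaps tend to $1.5$ and $2$ as $K\to\infty$.
\end{example}

\subsection{Oracle lower bounds and NP-hardness}

We will use the following standard argument twice.

\begin{lemma}\label{lem:hide}
Suppose that, on arbitrarily large ground sets $S$, there are a fixed instance $I_0$ and a random instance $I$ with these properties: always $\opt(I)\ge c'\opt(I_0)>0$, and each fixed oracle call is answered differently in $I$ and $I_0$ with probability $2^{-\Omega(|S|)}$. Then, for $c<c'$, every $c$-approximation algorithm needs $2^{\Omega(|S|)}$ calls.
\end{lemma}
\begin{proof}
Suppose that the algorithm makes at most $Q$ calls. Fix its random bits and run it on $I_0$. With probability at least $1-Q2^{-\Omega(|S|)}$, all answers are the same in $I$, and then so is the output. The expected size of the output on $I$ is therefore at most $\opt(I_0)+|S|Q2^{-\Omega(|S|)}$. It must be at least $(c'/c)\opt(I_0)$.
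\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:table}(c)]
Fix a large integer $q$ and put $\delta=2/q$. Note that a call to $\mathcal A(N)$ or $\mathcal B(N)$ can be answered from $O(|S|)$ values of $r$, on sets that depend only on the call.

\emph{The oracle bound.} Let $n$ be a multiple of $q$, put $s=\delta n$, and let all groups have size $K=\lceil4\ee/\delta\rceil$. Let $N_0$ be the uniform matroid of rank $n$. For a uniformly random transversal $T$, let $N_T$ be the laminar matroid with rank function $\min\{|Z|,\,n,\,|Z\setminus T|+s\}$. Then $\mu(N_0)=n$ and $\mu(N_T)\le\delta n$. The two ranks of a set $Z$ can differ only if $|Z|<2n$ and $|Z\cap T|>s$. For a fixed $Z$, this has probability at most
\[
\binom{2n}{s}K^{-s}\le\Bigl(\frac{2\ee}{\delta K}\Bigr)^s\le2^{-s}.
\]
By Lemma~\ref{lem:opt}, we can apply Lemma~\ref{lem:hide} to the instances $\mathcal A$ with $c'=(3-\delta)/2$, and to the instances $\mathcal B$ with $c'=2-\delta$.

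\emph{NP-hardness.} A Label Cover instance is a graph $(V,E)$ with a nonempty set of allowed label pairs on each edge. For every $\eta>0$ there is a fixed label set for which it is NP-hard to tell whether some labeling satisfies all edges or every labeling satisfies at most $\eta|E|$ edges \cite{ALMSS98,Raz98}. We take $\eta=q^{-5}$.

Create $q$ groups for each edge, each with one element for every allowed pair on that edge. Thus $n=q|E|$. For each vertex $v$ and label $\alpha$, create $\deg(v)$ slots. An element that gives the edge $vw$ the labels $(\alpha,\beta)$ is adjacent to all slots of $(v,\alpha)$ and $(w,\beta)$. A set is independent in $N$ if it has at most $n$ elements and can be matched into the slots.

A labeling that satisfies all edges gives a transversal with only $2|E|=\delta n$ neighbors, so $\mu(N)\le\delta n$.

Suppose, on the other hand, that some transversal has rank less than $(1-\delta)n$. By the deficiency form of Hall's theorem, it has a subset $T'$ with fewer than $|T'|-\delta n$ neighbors. Let $\Lambda(v)$ be the set of labels that the elements of $T'$ give to $v$. Then $|T'|>2|E|$ and $\sum_v\deg(v)|\Lambda(v)|<q|E|$. By the first inequality, $T'$ meets the groups of more than $2|E|/q$ edges. By the second, fewer than $|E|/q$ edges have an end $v$ with $|\Lambda(v)|>q^2$. Choosing the label of each $v$ uniformly from $\Lambda(v)$, where this set is nonempty, therefore satisfies more than $|E|/q^5$ edges in expectation.

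Hence it is NP-hard to distinguish $\mu(N)\le\delta n$ from $\mu(N)\ge(1-\delta)n$. The function $r$ is computable in polynomial time, so circuits for the preferences can be built in polynomial time. By Lemma~\ref{lem:opt}, any ratio below $(3-\delta)/(2+\delta)$ is NP-hard on the instances $\mathcal A(N)$, and any ratio below $(2-\delta)/(1+\delta)$ is NP-hard on the instances $\mathcal B(N)$. Since $\delta$ can be arbitrarily small, the proof is complete.
\end{proof}

\section{Markets without parallel contracts}\label{sec:simple}

This section proves Theorem~\ref{thm:simple}. We first recall how doctor-proposing deferred acceptance behaves when every doctor has a strict list and the hospitals have regular choice functions, with direct sum $C$.

Call a set $O$ of list entries \emph{closed} if it contains every entry all of whose predecessors in its list belong to $R(O)$. Since $R$ is monotone, there is a least closed set, obtained from $\emptyset$ by repeatedly adding the required entries. This is the set of proposals made in the instance $I$, and we denote it by $O(I)$. The output is $C(O(I))$. In it, each doctor receives the first entry of his list that is not in $R(O(I))$, and he is unmatched if there is none. He proposes nothing after that entry.

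We need two familiar comparative statics results (compare \cite{KC82,HM05}).

\begin{lemma}\label{lem:statics}\leavevmode
\begin{enumerate}
\item[(i)] Let $I'$ arise from $I$ by cutting each list down to an initial segment, possibly empty. Then the output of $I'$ is not larger than that of $I$. A doctor who is matched in $I$ and keeps his whole list is matched in $I'$.
\item[(ii)] Let $I'$ arise from $I$ by deleting hospitals. A doctor who is matched in $I'$ receives the same or an earlier entry in $I$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The entries of $O(I)$ that survive in $I'$ form a closed set of $I'$, by substitutability. So $O(I')\subseteq O(I)$. The two statements follow from size-monotonicity and from $R(O(I'))\subseteq R(O(I))$, respectively.

(ii) The union of $O(I')$ and all entries at the deleted hospitals is closed in $I$, so it contains $O(I)$. An entry in the output of $I'$ is not rejected from this union, and hence not from $O(I)$.
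\end{proof}

\subsection{A single lottery}

\begin{proof}[Proof of Theorem~\ref{thm:simple}(a)]
We view each strict hospital $h$ as a regular choice function $C_h$ on its contracts. Let $X$ be the output. A contract outside $X$ was either proposed and rejected, in which case its hospital does not want it, or its doctor holds a contract that is at least as good. So $X$ is stable.

Fix any stable set $Y$. Let $Y_h$ be its set of contracts at $h$, let $D_h$ be the set of their doctors, and let $Y(d)$ be the contract of doctor $d$. For the analysis, we delete the doctors who are unmatched in $Y$, and every contract that its doctor $d$ finds strictly worse than $Y(d)$. For each outcome of the lottery, this cuts the lists down to initial segments. By Lemma~\ref{lem:statics}(i), it is enough to bound the output in this truncated market.

For a sequence $\sigma$ of distinct hospitals, run deferred acceptance in the truncated market with only these hospitals, breaking ties in favor of those earlier in $\sigma$. Let $M(\sigma)$ be the set of matched doctors. By Lemma~\ref{lem:statics}(ii),
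\begin{equation}\label{mono}
M(\sigma')\subseteq M(\sigma)\quad\text{whenever $\sigma'$ is a subsequence of $\sigma$.}
\end{equation}

\begin{claim}\label{cl:gain}
If $\sigma h$ is obtained by appending a new hospital $h$ to $\sigma$, then
\[
|M(\sigma h)|-|M(\sigma)|\ge|D_h\setminus M(\sigma)|.
\]
\end{claim}
\begin{proof}
In the run for $\sigma h$, let $O_h$ be the set of proposals to $h$, and put $X_h=C_h(O_h)$. Let $U\subseteq X_h$ consist of the contracts that their doctor $d$ strictly prefers to $Y(d)$. Since $Y$ is stable, $h$ rejects each $e\in U$ from $Y_h+e$. By substitutability and consistency, $C_h(Y_h\cup U)=Y_h$. Lemma~\ref{lem:count} for $A=Y_h\cup U$ and $B=O_h$ gives
\begin{equation}\label{gain}
|Y_h\cap O_h|+|U|\le|X_h|.
\end{equation}

We exhibit two groups of doctors in $M(\sigma h)\setminus M(\sigma)$. First, let $e\in X_h\setminus U$ have doctor $d$. Then $e$ is tied with $Y(d)$. As $h$ comes last, $e$ is the last entry of the truncated list of $d$. If $d$ were in $M(\sigma)$, he would receive an earlier entry by Lemma~\ref{lem:statics}(ii). So $d\in M(\sigma h)\setminus M(\sigma)$. By \eqref{gain}, this group has at least $|Y_h\cap O_h|$ members.

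Second, let $d\in D_h\setminus M(\sigma)$ satisfy $Y(d)\notin O_h$. Then $d$ receives an entry before $Y(d)$, so he belongs to $M(\sigma h)$. This group has at least $|D_h\setminus M(\sigma)|-|Y_h\cap O_h|$ members. Since $Y(d)$ is the only contract between $d$ and $h$, such a doctor is matched to another hospital. The two groups are therefore disjoint.
\end{proof}

Let $h_1,\dots,h_m$ be the random order of all hospitals. Put $\sigma_k=(h_1,\dots,h_k)$ and $z_k=\Ex|M(\sigma_k)|$. Fix a hospital $h$ and $k<m$. Conditioned on $h_{k+1}=h$, the sequence $\sigma_k$ is a uniformly random sequence of $k$ hospitals other than $h$. The first $k$ hospitals other than $h$ in the unconditioned order have the same distribution, and they form a subsequence of $\sigma_{k+1}$. By \eqref{mono}, every doctor $d$ thus satisfies
\[
\Pr[d\notin M(\sigma_k)\mid h_{k+1}=h]\ge\Pr[d\notin M(\sigma_{k+1})].
\]
The sets $D_h$ partition the $|Y|$ doctors of the truncated market, so Claim~\ref{cl:gain} yields
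\[
z_{k+1}-z_k\ge\frac1m\sum_h\sum_{d\in D_h}\Pr[d\notin M(\sigma_{k+1})]=\frac{|Y|-z_{k+1}}m.
\]
It follows that $|Y|-z_m\le(1+1/m)^{-m}|Y|$. Adding hospitals without contracts does not change the distribution of the output, so we may let $m\to\infty$. This gives $\Ex|X|\ge(1-1/\ee)|Y|$.
\end{proof}

For hospitals with ties, we combine the lottery with a second round of proposals, as in \cite{Kiraly13}.

\begin{proof}[Proof of Theorem~\ref{thm:simple}(c)]
Break the doctors' ties by one random order of the hospitals. Each doctor lists the challenger copies of his contracts in the resulting order, followed by their incumbent copies in any order. Run deferred acceptance on these lists with the hospitals' preference $C$. Let $O\subseteq S^\pm$ be the set of proposals, and return $X=\pi(C(O))$.

By Lemma~\ref{lem:unwanted}, $X$ is acceptable to the hospitals, and they want no contract of $O_-\setminus X$. The doctor of a contract outside $O_-$ holds a contract that is at least as good. So $X$ is stable.

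Fix a largest stable set $Y$. Let $U$ consist of the contracts $e\in C(O)_-$ whose doctor $d$ is matched in $Y$ and strictly prefers $e$ to $Y(d)$. Given $Y$, the hospitals want none of them, so Lemma~\ref{lem:valid} gives $|Y\cap O_+|+|U|\le|X|$. The doctor of each contract in $Y\setminus O_+$ has not exhausted his list and is therefore matched. Hence
\begin{equation}\label{cone}
|Y|\le2|X|-|U|.
\end{equation}

Consider the auxiliary instance $J$ on the doctors matched in $Y$. In it, $d$ lists only the copies $e^-$ with $e$ equal to or tied with $Y(d)$, in the order of the same lottery. The hospitals use the restriction of $C$ to $S^-$. Before ties are broken, this is a simple market with strict hospitals. The set $Y^-$ is acceptable there by (P2), and it is stable because no doctor can improve. By part (a), the size $z$ of the output of $J$ satisfies $\Ex z\ge(1-1/\ee)|Y|$.

Let $J'$ arise from $J$ by emptying the lists of the doctors of $U$. By Lemma~\ref{lem:statics}(i), its output has size at least $z-|U|$. We claim that the set $O'$ of entries of $J'$ that belong to $O$ is closed in $J'$. Otherwise, some doctor $d$ has an entry $e^-\notin O$ all of whose predecessors in $J'$ lie in $R(O')\subseteq R(O)$. In the actual run, $d$ then receives a challenger copy $g^-$ that precedes $e^-$. As $g\notin U$, the contract $g$ is equal to or tied with $Y(d)$. So $g^-$ is a predecessor of $e^-$ in $J'$ that is not in $R(O)$, a contradiction.

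Thus $O(J')\subseteq O$, and size-monotonicity gives $z-|U|\le|X|$. Adding this to \eqref{cone}, we get $|Y|+z\le3|X|$. Therefore $\Ex|X|\ge\frac13(2-1/\ee)|Y|$.
\end{proof}

\subsection{Optimality of the lottery}

\begin{proof}[Proof of Theorem~\ref{thm:simple}(b)]
Fix a large integer $k$, put $p=11k^3$, and let $m=k^2s$ with $s\to\infty$. There are $p$ hospitals and $k$ classes $Q_1,\dots,Q_k$ of $pm$ doctors each. Every doctor has one contract with each hospital and is indifferent among them. Thus $|S|=\Theta(s)$. Fix a total order of the doctors in which classes of larger index come first. At each hospital, we identify contracts with doctors.

Partition each class $Q_j$ uniformly at random into sets $Y_{h,j}$ of size $m$, one for each hospital $h$. For a fixed hospital $h$, define
\[
g_j(Z)=|Z|-\sum_{i>j}\max\{0,|Z\cap Y_{h,i}|-s\},\qquad r_j(Z)=\min\{jm,\,g_j(Z)\}.
\]
Each $r_j$ is the rank function of a laminar matroid. From an offered set $A$, the hospital accepts $d\in A\cap Q_j$ unless $d$ is spanned, with respect to $r_j$, by the members of $A$ that precede $d$. This defines the random instance $I$. The fixed instance $I_0$ is defined in the same way with $g_j(Z)=|Z|$.

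\emph{The choice functions are regular.} Substitutability holds because spans are monotone. Put $A_j=A\cap(Q_j\cup\dots\cup Q_k)$ and $A_{k+1}=\emptyset$. The number of accepted doctors is
\[
\sum_{j=1}^k\bigl(r_j(A_j)-r_j(A_{j+1})\bigr)=r_1(A_1)+\sum_{j=1}^{k-1}(r_{j+1}-r_j)(A_{j+1}).
\]
So it suffices to show that $r_{j+1}-r_j$ is nondecreasing. The function $g_{j+1}-g_j$ is nondecreasing and at most $m$. If adding an element to $Z$ increases $r_j$, then it increases $g_j$, and $g_j(Z)<jm$. It then increases $g_{j+1}$, and $g_{j+1}(Z)<(j+1)m$. Hence it increases $r_{j+1}$ as well.

\emph{The optimum of $I$ is large.} Offered $A=\bigcup_jY_{h,j}$, hospital $h$ accepts $r_j(A_j)-r_j(A_{j+1})\ge m-ks$ doctors of each class, and thus at least $(k-1)m$ in all. Break the ties so that the doctors of $Y_{h,j}$ list $h$ first. By size-monotonicity, deferred acceptance gives $\opt(I)\ge(k-1)pm$.

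\emph{The optimum of $I_0$ is small.} Let $Z$ be an acceptable set of a hospital that meets $Q_j$. Its last member belongs to a class of index at most $j$ and is accepted, so $|Z|\le jm$. Give each doctor in $Q_j$ the weight $1/(jm)$. Then every hospital holds weight at most $1$. If a stable set matches a fraction $t_j$ of $Q_j$, it follows that $\sum_jt_j/j\le1$. With $\lambda=k/\ee$, we obtain
\[
\sum_{j=1}^kt_j\le\lambda+\sum_{j=1}^k\max\Bigl\{0,1-\frac\lambda j\Bigr\}\le\lambda+1+\int_\lambda^k\Bigl(1-\frac\lambda t\Bigr)\,dt=\Bigl(1-\frac1\ee\Bigr)k+1.
\]
Thus $\opt(I_0)\le((1-1/\ee)k+1)pm$.

\emph{The two instances are hard to tell apart.} An oracle call is answered from $O(|S|)$ values $r_j(Z)$, on sets that depend only on the call. Such a value differs between $I$ and $I_0$ only if $g_j(Z)<\min\{jm,|Z|\}$ in $I$. This requires $|Z|<2km$ and $|Z\cap Y_{h,i}|>s$ for some $i$. For fixed $Z$ and $h$, the probability of that event is at most
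\[
k\binom{2km}{s}p^{-s}\le k\Bigl(\frac{2\ee k^3}{p}\Bigr)^s\le k2^{-s}.
\]
Lemma~\ref{lem:hide} applies with $c'=(k-1)/((1-1/\ee)k+1)$, which tends to $\ee/(\ee-1)$ as $k\to\infty$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Alkan02} A.~Alkan. A class of multipartner matching markets with a strong lattice structure. \emph{Economic Theory} 19 (2002).

\bibitem{ALMSS98} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM} 45 (1998).

\bibitem{AIKMP13} G.~Askalidis, N.~Immorlica, A.~Kwanashie, D.~Manlove, and E.~Pountourakis. Socially stable matchings in the hospitals/residents problem. \emph{WADS} 2013.

\bibitem{BB00} M.~Baïou and M.~Balinski. The stable admissions polytope. \emph{Mathematical Programming} 87 (2000).

\bibitem{BIK25} K.~Bando, K.~Imamura, and Y.~Kawase. Properties of path-independent choice correspondences and their applications to efficient and stable matchings. arXiv:2502.09265.

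\bibitem{BM08} B.~Birnbaum and C.~Mathieu. On-line bipartite matching made simple. \emph{SIGACT News} 39 (2008).

\bibitem{Csaji23} G.~Csáji. A simple 1.5-approximation algorithm for a wide range of Max-SMTI problems. arXiv:2304.02558.

\bibitem{CKY} G.~Csáji, T.~Király, and Y.~Yokoi. Maximum stable matching with matroids and partial orders. arXiv:2208.09583.

\bibitem{DMM21} S.~Dudycz, P.~Manurangsi, and J.~Marcinkowski. Tight inapproximability of minimum maximal matching on bipartite graphs and related problems. \emph{WAOA} 2021.

\bibitem{EVZ25} A.~Eden, V.~Viswanathan, and Y.~Zick. Stable matching under matroid rank valuations. arXiv:2502.19744.

\bibitem{EFT03} A.~Eguchi, S.~Fujishige, and A.~Tamura. A generalized Gale--Shapley algorithm for a discrete-concave stable-marriage model. \emph{ISAAC} 2003.

\bibitem{EK19} A.~Erdil and T.~Kumano. Efficiency and stability under substitutable priorities with ties. \emph{Journal of Economic Theory} 184 (2019).

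\bibitem{FZ20} Y.~Faenza and X.~Zhang. Affinely representable lattices, stable matchings, and choice functions. arXiv:2011.06763.

\bibitem{Fleiner03} T.~Fleiner. A fixed-point approach to stable matchings and some applications. \emph{Mathematics of Operations Research} 28 (2003).

\bibitem{FT06} S.~Fujishige and A.~Tamura. A general two-sided matching market with discrete concave utility functions. \emph{Discrete Applied Mathematics} 154 (2006).

\bibitem{GS62} D.~Gale and L.~S.~Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69 (1962).

\bibitem{GHIM09} M.~Goemans, N.~Harvey, S.~Iwata, and V.~Mirrokni. Approximating submodular functions everywhere. \emph{SODA} 2009.

\bibitem{HYY13} I.~Hafalir, M.~B.~Yenmez, and M.~Yildirim. Effective affirmative action in school choice. \emph{Theoretical Economics} 8 (2013).

\bibitem{HM05} J.~W.~Hatfield and P.~Milgrom. Matching with contracts. \emph{American Economic Review} 95 (2005).

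\bibitem{IMMM99} K.~Iwama, D.~Manlove, S.~Miyazaki, and Y.~Morita. Stable marriage with incomplete lists and ties. \emph{ICALP} 1999.

\bibitem{KVV90} R.~Karp, U.~Vazirani, and V.~Vazirani. An optimal algorithm for on-line bipartite matching. \emph{STOC} 1990.

\bibitem{KC82} A.~Kelso and V.~Crawford. Job matching, coalition formation, and gross substitutes. \emph{Econometrica} 50 (1982).

\bibitem{Kiraly13} Z.~Király. Linear time local approximation algorithm for maximum stable marriage. \emph{Algorithms} 6 (2013).

\bibitem{KMRZ19} P.~Krysta, D.~Manlove, B.~Rastegari, and J.~Zhang. Size versus truthfulness in the house allocation problem. \emph{Algorithmica} 81 (2019).

\bibitem{LP19} C.-K.~Lam and C.~G.~Plaxton. A $(1+1/\ee)$-approximation algorithm for maximum stable matching with one-sided ties and incomplete lists. \emph{SODA} 2019.

\bibitem{McDermid09} E.~McDermid. A 3/2-approximation algorithm for general stable marriage. \emph{ICALP} 2009.

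\bibitem{Murota03} K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.

\bibitem{MY15} K.~Murota and Y.~Yokoi. On the lattice structure of stable allocations in a two-sided discrete-concave market. \emph{Mathematics of Operations Research} 40 (2015).

\bibitem{Paluch14} K.~Paluch. Faster and simpler approximation of stable matchings. \emph{Algorithms} 7 (2014).

\bibitem{Raz98} R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing} 27 (1998).

\bibitem{Rothblum92} U.~Rothblum. Characterization of stable matchings as extreme points of a polytope. \emph{Mathematical Programming} 54 (1992).

\bibitem{SF11} Z.~Svitkina and L.~Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. \emph{SIAM Journal on Computing} 40 (2011).

\bibitem{Yokoi21} Y.~Yokoi. An approximation algorithm for maximum stable matching with ties and constraints. \emph{ISAAC} 2021; arXiv:2107.03076.

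\end{thebibliography}
\end{document}
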